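\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CTE}{\mathbb{C}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\td}{\widetilde{\delta}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{Exactly Unbiased Tail Estimation for the Conditional Tail Expectation:
a Sharp Threshold in the Two-Term Hall Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced-bias estimators of the conditional tail expectation ($CTE$) fit a tail
$cx^{-\alpha}+dx^{-\beta}$, $1<\alpha<2$, to the $k$ largest losses. We determine
when, in this two-term model, the bias of the tail part can be removed exactly at no
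asymptotic cost. Suppose that the second term has weight at most $1/\log k$ and
measures $\Lambda$ standard errors, with $\Lambda^2/\log k\to\tau$. Among unbiased
estimators of the mean relative excess that satisfy a weak moment condition, the local
minimax mean absolute error is
\[
k^{-\min\{1/2,\;1-1/\alpha+\tau/2\}+o(1)}.
\]
One estimator attains this bound for all parameter values. For $\tau>2/\alpha-1$ it is
asymptotically normal with the Cram\'er--Rao variance. For $\tau=0$, a case allowed by
the usual condition $\Lambda\to\infty$, the exponent is that of the sample mean. For
the $L^p$ error, $1<p<\alpha$, the lower bound holds with $\tau/p$ in place of $\tau$
and without the moment condition. It is attained when $\beta\ge\alpha+1$ by unbiased
estimators tuned to $(\alpha,\beta,p)$. In the two-term model, the resulting $CTE$
estimator has exactly the same expectation as the empirical $CTE$.
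\end{abstract}

\section{Introduction and Motivation}\label{sect-1}

An insurer or a bank uses a risk measure to turn a loss distribution into an amount of
capital. The Value-at-Risk is a quantile, so it ignores the size of the losses beyond
it, and it is not coherent in the sense of Artzner et al.\ \cite{artzner}. The
Conditional Tail Expectation repairs both defects. For a loss $X\ge0$ with continuous
distribution function (cdf) $F$ and quantile function $\mathbf{Q}$, it is
\[
\CTE(t)=\frac1{1-t}\int_t^1\mathbf{Q}(s)\,ds,\qquad 0<t<1 .
\]
Let $X_1,\dots,X_n$ be independent copies of $X$. Replacing $\mathbf{Q}$ by the
empirical quantile function $\mathbf{Q}_n$ gives the empirical estimator $\CTE_n(t)$,
studied by Brazauskas et al.\ \cite{braz} under finite variance. It does not
extrapolate, so it has no extrapolation bias. However, when the tail index $\alpha$
lies in $(1,2)$, it converges only at the rate $n^{1/\alpha-1}$ of a stable sum.

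Peng \cite{peng2001}, for the mean, and Necir et al.\ \cite{necir}, for the $CTE$,
obtained a faster rate and a normal limit by fitting a Pareto tail to the $k$ largest
observations. The fit creates a bias, which Deme et al.\ \cite{deme} reduced. Brahimi
et al.\ \cite{brahimi}, for the mean, and Laidi, Rassoul and Ould Rouis \cite{laidi},
for the $CTE$, reduced it by fitting both terms of Hall's model \cite{hall},
\[
\overline F(x)=1-F(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\qquad\beta>\alpha .
\]
They use the censored likelihood of Peng and Qi \cite{pengqi} and the quantile
estimator of Li et al.\ \cite{li}. With
$A_1(x)=d\alpha^{-1}(1-\beta/\alpha)c^{-\beta/\alpha}x^{1-\beta/\alpha}$, the limit
theorem stated in \cite{laidi} assumes a third-order condition and
\begin{equation}\label{cond}
(i):\ k^{1/2}|A_1(n/k)|\to\infty,\qquad (ii):\ k^{1/2}A_1^2(n/k)\to0 .
\end{equation}

These works remove the bias from the limit law. In this paper we ask whether the
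reduction can be carried to its end. Can one keep the fast rate and the normal limit
while the tail part has no bias at all, at every sample size?

We work in the model on which the censored likelihood is built, where the two-term
formula is exact above a threshold $u$. Given that $k$ losses exceed $u$, the relative
excesses $Y_1,\dots,Y_k$ (these losses divided by $u$) are independent, with cdf
\begin{equation}\label{model}
G_{\alpha,\beta,\delta}(y)=1-(1-\delta)y^{-\alpha}-\delta y^{-\beta},\qquad y\ge1,
\end{equation}
where $\delta=du^{-\beta}/\overline F(u)$. Let $\mathcal G$ be the family of these
laws with $1<\alpha<2$, $\beta>\alpha$ and $-\alpha/(\beta-\alpha)<\delta<1$. The
excess law enters the $CTE$ through its mean $\theta=\theta(G)=\E_GY$. We call
$T_k=T_k(Y_1,\dots,Y_k)$ \emph{unbiased} if it is integrable and
$\E_GT_k=\theta(G)$ for every $G\in\mathcal G$. The sample mean $\overline Y_k$ is an
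example. If $K$ is the number of losses above $u$, we set
\begin{equation}\label{newcte}
\CTE_n^*(t)=\CTE_n(t)+\frac{uK}{n(1-t)}\,\bigl(T_K-\overline Y_K\bigr),
\end{equation}
with no correction if $K=0$. For $K\le n(1-t)$ this has the familiar form
\[
\CTE_n^*(t)=\frac1{1-t}\left[\int_t^{1-K/n}\mathbf{Q}_n(s)\,ds+\frac Kn\,u\,T_K\right].
\]
We show that the answer to our question is positive if $k^{1/2}|A_1(n/k)|$ exceeds an
explicit multiple of $\sqrt{\log k}$. Below that level it is negative, in the local
minimax sense made precise in Section \ref{sect-2}. In particular, condition $(i)$ is
not enough.

The family $\mathcal G$ lies between two classical cases. Over all distributions, the
sample mean is the only symmetric unbiased estimator (Halmos \cite{halmos}). In the
Pareto family, the best unbiased estimator is obtained by conditioning on
$\sum\log Y_i$. Neither argument applies to $\mathcal G$. Our lower bound follows the
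duality method of Barankin \cite{barankin}. Other results on the cost of removing bias
are due to Doss and Sethuraman \cite{doss}, Liu and Brown \cite{liu}, and Derumigny and
Schmidt-Hieber \cite{derumigny}. Their variance bounds cannot separate the unbiased
estimators in $\mathcal G$, since all of these have infinite variance. Zhou \cite{zhou}
recently studied confidence sets for the tail index when $\beta$ is weakly identified.
There the regime changes as soon as $(i)$ holds. To our knowledge, neither an unbiased
estimator with mean absolute error of order $k^{-1/2}$ in $\mathcal G$ nor a threshold
for its existence has been given before.

Section \ref{sect-2} contains the three theorems and the construction of the
estimator. Section \ref{sect-3} evaluates the constants for the models simulated in
\cite{laidi}, and Section \ref{sect-4} concludes. The proofs occupy Sections
\ref{sect-5} to \ref{sect-7}.

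\section{Main results and their implementation}\label{sect-2}

\subsection{Main results}

Convergence in distribution cannot measure the cost of unbiasedness. Indeed, let $T$ be
any integrable estimator, and let $Z$ be an independent Bernoulli variable with mean
$1/k$. Then $T+kZ(\overline Y_k-T)$ is unbiased and equals $T$ with probability at
least $1-1/k$. We therefore use the norms $\|\cdot\|_{p,G}$ of $L^p$ under $G$.

Fix $\alpha\in(1,2)$ and $\beta>\alpha$. The information about $\delta$ at $\delta=0$,
when $\alpha$ is unknown, is
\[
I=I(\alpha,\beta)=\frac{(\beta-\alpha)^4}{\alpha\beta^2(2\beta-\alpha)}
=\sum_{j\ge2}\Bigl(1-\frac\alpha\beta\Bigr)^{2j}.
\]
Put $\Lambda^2=kI\delta^2$. In Theorems \ref{th1} and \ref{th2}, $\delta=\delta_k$
satisfies
\begin{equation}\label{regime}
|\delta_k|\le1/\log k,\qquad \Lambda^2/\log k\to\tau\in[0,\infty].
\end{equation}
The first requirement is weaker than $(ii)$, and $(i)$ means $\Lambda\to\infty$. We
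define the local risk by
\[
\mathcal N_k=\bigl\{G_{a,\beta,\pm\delta_k}:|a-\alpha|\le k^{-1/3}\bigr\},\qquad
\mathcal R_p(T_k)=\sup_{G\in\mathcal N_k}\|T_k-\theta(G)\|_{p,G},
\]
and we put
\[
\gamma_p(\tau)=\min\Bigl\{\frac12,\ 1-\frac1\alpha+\frac\tau{2p}\Bigr\},
\qquad \tau_*=\frac2\alpha-1 .
\]
Thus $\gamma_p(\tau)=1/2$ exactly when $\tau\ge p\tau_*$.

\begin{theorem}\label{th1}
Let $(T_k)$ be any unbiased estimators.
\begin{enumerate}
\item[(a)] We have $\E_GT_k^2=\infty$ for every $G\in\mathcal G$. At the Pareto law
$G=G_{\alpha,\beta,0}$, for every $k$ and $1<p\le2$,
\[
\|T_k-\theta\|_{p,G}\ge\frac{p-1}{p}\,\frac{\alpha}{\alpha-1}\,\frac{k^{1/\alpha}-1}{k}.
\]
\item[(b)] Under (\ref{regime}), for $1<p<\alpha$, we have
$\mathcal R_p(T_k)\ge k^{-\gamma_p(\tau)-o(1)}$.
\item[(c)] The bound in (b) also holds for $p=1$ if, for some $p_0>1$,
\begin{equation}\label{M}
\sup_{G\in\mathcal N_k}\E_G|T_k|^{p_0}\le\exp\bigl(k^{o(1)}\bigr).
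\end{equation}
\end{enumerate}
\end{theorem}

By Jensen's inequality, randomized estimators obey the same bounds. The loss of rate
is caused by unbiasedness alone: the biased plug-in estimator of Lemma \ref{lem-pilot}
has root mean squared error $O(k^{-1/2})$ whatever $\tau$ is.

The next theorem shows that the exponent is attained. Put
\[
\Omega=\frac{\beta-\alpha+1}{(\alpha-1)(\beta-1)},\qquad
v^2=\frac{\alpha}{2-\alpha}\,(\Omega^4-1)-\frac{\alpha^2}{(\alpha-1)^2}.
\]
We check in Section \ref{sect-psi} that $v^2$ is the limit, as $\delta\to0$, of the
Cram\'er--Rao bound for $\theta$ in the three-parameter family (\ref{model}).

\begin{theorem}\label{th2}
Assume (\ref{regime}).
\begin{enumerate}
\item[(a)] There is a sequence $(T_k)$ of unbiased estimators, not depending on
$\alpha$, $\beta$ or $(\delta_k)$, which satisfies (\ref{M}) and has the following two
properties with $p=1$. First,
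\[
\mathcal R_p(T_k)\le k^{-\gamma_p(\tau)+o(1)}.
\]
Second, if $\tau>p\tau_*$, then under any sequence $G_k\in\mathcal N_k$,
\[
\sqrt k\,\bigl(T_k-\theta(G_k)\bigr)\to_d\mathcal N(0,v^2),
\]
and the $p$-th absolute moments converge.
\item[(b)] Let $1<p<\alpha$ and suppose that
\begin{equation}\label{pcond}
1-\frac1p<\Bigl(\frac{\beta-1}{\beta-\alpha+1}\Bigr)^2 .
\end{equation}
Then both properties hold for a sequence of estimators which depends on
$(\alpha,\beta,p)$ and is unbiased on all of $\mathcal G$.
\end{enumerate}
\end{theorem}

Condition (\ref{pcond}) always holds for $p$ close to $1$. It holds for all $p<\alpha$
when $\beta\ge\alpha+1$, since its right side is then at least
$\alpha^2/4\ge\alpha-1>1-1/\alpha$.

We return to the $CTE$. Call an estimator of $\CTE(t)$ \emph{tail-unbiased} if it has
the same expectation as $\CTE_n(t)$ under every continuous law on $[0,\infty)$ whose
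relative excess law over $u$ belongs to $\mathcal G$. Let $F_G$ be the law that agrees
with $F$ on $[0,u]$ and has relative excess law $G$. Put
\[
\lambda_*=\frac{(2-\alpha)\beta^2(2\beta-\alpha)}{\alpha^4(\beta-\alpha)^2},\qquad
\sigma_*^2=\frac{\alpha}{2-\alpha}\,\Omega^4 .
\]

\begin{theorem}\label{th3}
Let $F$ be a continuous cdf on $[0,\infty)$ with
$\overline F(x)=cx^{-\alpha}+dx^{-\beta}$ for all large $x$, where $1<\alpha<2$,
$\beta>\alpha$, $c>0$ and $d\ne0$. Fix $t\in(0,1)$. Let $u=u_n\to\infty$ and
$k=n\overline F(u)\to\infty$. Assume $(ii)$ and
$kA_1^2(n/k)/\log k\to\lambda\in[0,\infty]$.
\begin{enumerate}
\item[(a)] With the estimators of Theorem \ref{th2}(a), $\CTE_n^*(t)$ is tail-unbiased
for every $n$. If $\lambda>\lambda_*$, then
\[
\frac{\sqrt n\,\bigl(\CTE_n^*(t)-\CTE(t)\bigr)(1-t)}{(k/n)^{1/2}(nc/k)^{1/\alpha}}
\to_d\mathcal N(0,\sigma_*^2),
\]
and the first absolute moments converge.
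\item[(b)] Let $1<p<\alpha$ and $\tau=\tau_*\lambda/\lambda_*$, and form
$\mathcal N_k$ with $\delta_k=du^{-\beta}/\overline F(u)$. Every tail-unbiased
estimator $\widehat\CTE_n(t)$ satisfies
\[
\sup_{G\in\mathcal N_k}
\frac{\sqrt n\,\|\widehat\CTE_n(t)-\CTE_{F_G}(t)\|_{p,F_G}}{(k/n)^{1/2}(nc/k)^{1/\alpha}}
\ge k^{1/2-\gamma_p(\tau)-o(1)} .
\]
The right side grows like a power of $k$ when $\lambda<p\lambda_*$.
\end{enumerate}
\end{theorem}

\subsection{Construction of the estimator}\label{sect-constr}

The idea is as follows. A one-step estimator leaves a small bias $M$. The obvious
unbiased estimator of $M$ has infinite variance. But $M$ satisfies an exact equation
$MH=J$, where $H$ and $J$ have unbiased estimators with all moments finite. This
equation lets us lower, block after block, the weight given to the heavy-tailed
estimator without changing the expectation.

The equation is a determinant identity of the kind used in Prony's method and in the
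transformation of Shanks \cite{shanks}. The telescoping sum is related to unbiased
estimation of a reciprocal mean \cite{moka}. The weights form a betting product, as in
\cite{waudby}, except that we want the product to become small. We control it with the
online gradient method of Zinkevich \cite{zinkevich}. The use of regret bounds to
obtain probability inequalities is developed in \cite{rakhlin}.

Let $P_a$ be the Pareto law with survival function $y^{-a}$, $y\ge1$. Put
\[
\vartheta(a)=\frac a{a-1},\qquad
\langle R\rangle=(1-\delta)R(\alpha)+\delta R(\beta),
\]
so that $\theta=\langle\vartheta\rangle$. Call a rational function $R$ \emph{light} if
it is bounded at infinity and all its poles lie in $(-\infty,0]$. For $b\ge0$ we have
$\E_{P_a}[Y^{-b}\log^jY]=j!\,a/(a+b)^{j+1}$. Hence the partial fractions of $R(a)/a$
give a linear combination $R^\sharp$ of functions $y^{-b}\log^jy$ such that
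\[
\E_{P_a}R^\sharp(Y)=R(a)\quad(a>0),\qquad \E_GR^\sharp(Y)=\langle R\rangle .
\]
All moments of $R^\sharp(Y)$ are finite. Define
\begin{equation}\label{psi}
B_{\alpha,\beta}(a)=\Omega\,\frac{(a-\alpha)(a-\beta)}{a(a+\beta-\alpha)},\qquad
\psi_{\alpha,\beta}=\bigl(\vartheta\,(1-B_{\alpha,\beta}^2)\bigr)^\sharp .
\end{equation}
The last definition makes sense because $B_{\alpha,\beta}(1)=1$.

Fix $p\in[1,2)$, $\eps\in(0,1/20)$ and a compact set
$\mathcal K\subset\{(\alpha,\beta):p<\alpha<2,\ \beta>\alpha\}$. For real polynomials
in a variable $r$, let $(\cdot,\cdot)$ be the Euclidean product of the coefficient
vectors. A \emph{design} consists of two vectors $f=(f_1,\dots,f_D)$ and
$\phi=(\phi_1,\dots,\phi_D)$ of polynomials of fixed degree, all divisible by $r^2$.
The coefficients of $\phi$ may depend continuously on $\alpha$. For all
$(\alpha,\beta)\in\mathcal K$ we require:
\begin{enumerate}
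\item[(D1)] $(f_i,f_j)=(\phi_i,f_j)=\mathbf 1\{i=j\}$ and $\phi(1-\alpha)=0$;
\item[(D2)] at $r_0=1-\alpha/\beta$, $|f(r_0)|^2\ge(1-\eps)I$ and
$|\phi(r_0)-f(r_0)|\le\eps|f(r_0)|$;
\item[(D3)] the Gram matrix $\Gamma=((\phi_i,\phi_j))$ satisfies
$(p-1)\Gamma\le p\,\mathrm{Id}$.
\end{enumerate}
Explicit designs are given in Section \ref{sect-design}.

Let $k$ be large, and put $\ell=\log k$, $\nu=\lceil\ell^2\rceil$ and
$\rho=\ell^{-1/2}$. Take from the sample the following disjoint blocks: a pilot block,
six large blocks numbered $-5,\dots,0$, and a last block, each of size $[\eps k]$; and
small blocks numbered $1,\dots,\nu$, each of size $m=[(k-8[\eps k])/\nu]$.

\medskip\noindent\textbf{Step 1: pilot.}
Let $\widehat G$ be the empirical cdf of the pilot block. Let $(\ta,\tb,\td)$ be a
measurable minimizer of
$\max_{j=1,2,3}|G_{\alpha,\beta,\delta}(e^j)-\widehat G(e^j)|$ over
$\mathcal K\times[-1/\ell,1/\ell]$. Put $B=B_{\ta,\tb}$ and
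$\widetilde\psi=\psi_{\ta,\tb}$. Given the pilot block,
\[
\theta=\E_G\widetilde\psi(Y)+M,\qquad M=\langle\vartheta B^2\rangle .
\]

\noindent\textbf{Step 2: an equation for $M$.}
Take $\phi$ at $\ta$, and put
\[
r(a)=1-\ta/a,\qquad \chi_j(a)=\vartheta(\ta)\vartheta(a)\,\phi_j(r(a))/r(a).
\]
By (D1), $\chi_j$ is a polynomial in $1/a$, and $\chi_j(\ta)=0$. For each $j\le D$
consider the matrix
\[
(M_{il})=\bigl\langle(\vartheta B,\,1,\,r)^\top(B,\,1/\vartheta,\,\chi_j/\vartheta)\bigr\rangle
=\begin{pmatrix}
M&\langle B\rangle&\langle B\chi_j\rangle\\
\langle B\rangle&\langle1/\vartheta\rangle&\langle\chi_j/\vartheta\rangle\\
\langle rB\rangle&\langle r/\vartheta\rangle&\langle r\chi_j/\vartheta\rangle
\end{pmatrix}.
\]
It is a sum of two matrices of rank at most one, so its determinant is zero. Hence
\begin{equation}\label{identity}
MH=J\qquad\text{for every }G\in\mathcal G,
\end{equation}
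where $H,J\in\mathbb R^D$ have $j$-th coordinates
\begin{align*}
H^{(j)}&=M_{22}M_{33}-M_{23}M_{32},\\
J^{(j)}&=M_{12}(M_{21}M_{33}-M_{23}M_{31})-M_{13}(M_{21}M_{32}-M_{22}M_{31}).
\end{align*}
The Cauchy--Binet formula gives
\begin{equation}\label{H}
H^{(j)}=\delta(1-\delta)\,
\frac{(r(\beta)-r(\alpha))(\chi_j(\beta)-\chi_j(\alpha))}{\vartheta(\alpha)\vartheta(\beta)} .
\end{equation}
Every entry other than $M$ has the form $\langle R\rangle$ with $R$ light. Estimating
each product of entries by its $U$-statistic in block $i$ gives unbiased estimators
$\widehat H_i$ and $\widehat J_i$ of $H$ and $J$.

\medskip\noindent\textbf{Step 3: weights.}
Let $\widetilde H$ be (\ref{H}) evaluated at $(\ta,\tb,\td)$. For the large blocks,
put $w_i=\widetilde H/|\widetilde H|^2$ if $|\td|\ge k^{-1/2}$, and $w_i=0$ otherwise.

For the small blocks, put $\kappa=\max(1,\sqrt m\,|\td|)$. Let $s_i^0\in\mathbb R^D$ be
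$\sqrt m/\kappa$ times the average of $(f\circ r)^\sharp(Y)$ over block $i$, and let
$s_i=s_i^0\,\mathbf 1\{|s_i^0|\le1/\rho\}$. Let $\Pi$ be the projection on the ball
$\{|\xi|\le\rho\}$ and let $\eta=\eps\rho^2/D$. Define
\[
\xi_1=0,\qquad \xi_{i+1}=\Pi(\xi_i+\eta s_i),\qquad w_i=\sqrt m\,\xi_i/\kappa .
\]
Finally, put $W_{-6}=1$ and $W_i=W_{i-1}(1-w_i\cdot\widehat H_i)$ for $-5\le i\le\nu$.

\medskip\noindent\textbf{Step 4: the estimator.}
Let $\overline\psi$ be the average of $\widetilde\psi(Y)$ over all observations outside
the pilot block. Let $\widehat M$ be the average of $Y-\widetilde\psi(Y)$ over the last
block. We set
\begin{equation}\label{T}
T=\overline\psi+U,\qquad
U=\sum_{i=-5}^{\nu}W_{i-1}\,w_i\cdot\widehat J_i+W_\nu\widehat M .
\end{equation}
The estimators of Theorem \ref{th2} are obtained by letting $\eps$ tend to zero slowly.

\section{Numerical illustration}\label{sect-3}

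The simulations in \cite{laidi} use the Fr\'echet model, where $\beta=2\alpha$, and a
Burr model with $\beta=\alpha+1$. Both satisfy (\ref{pcond}) for every $p<\alpha$.
Table \ref{table1} gives our constants for these exponents. The entries are computed
from the formulas above, not simulated.

\begin{table}[h]
\centering
\caption{Information, thresholds and asymptotic variance.}\label{table1}
\medskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Model & $\alpha$ & $\beta$ & $I$ & $\tau_*$ & $\lambda_*$ & $\sigma_*^2$\\ \hline\hline
Fr\'echet & $1.5$ & $3$ & $0.0833$ & $1/3$ & $1.778$ & $117.2$\\ \hline
Fr\'echet & $1.75$ & $3.5$ & $0.0833$ & $1/7$ & $0.560$ & $32.4$\\ \hline
Burr & $1.5$ & $2.5$ & $0.0305$ & $1/3$ & $2.160$ & $151.7$\\ \hline
Burr & $1.75$ & $2.75$ & $0.0201$ & $1/7$ & $0.756$ & $37.7$\\ \hline
\end{tabular}
\end{table}

For the two-term tail with the Fr\'echet values $c=1$ and $d=-1/2$, we have
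$\Lambda^2\sim k^3/(48n^2)$. The threshold $\lambda=\lambda_*$ is then at
\[
k\sim\bigl\{32\,(2/\alpha-1)\,n^2\log n\bigr\}^{1/3}.
\]
The choices $k=[n^{b}]$, $2/3<b<4/5$, considered in \cite{laidi} lie above it.

The Fr\'echet and Burr laws themselves have further terms, so the exact equality of
expectations is not claimed for them. The normal limit in Theorem \ref{th3}(a) does
hold for them. Indeed, their excess density is that of a law $G$ of the form
(\ref{model}) times $1+O(\delta^2)$, uniformly in $y$. By $(ii)$, $k\delta^4\to0$. So
the total variation distance between samples from $F$ and from $F_G$ tends to zero,
and the two values of the $CTE$ differ by $o(u\sqrt k/n)$. The proof in Section
\ref{sect-7} applies to $F_G$ without change.

The variance formula stated in \cite{laidi} differs from $\sigma_*^2$; it gives $628$
in the first row. We do not use that theorem. Since $\sigma_*^2$ comes from the
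information bound, we do not present it as an improvement on maximum likelihood.

\section{Conclusion}\label{sect-4}

In the two-term Hall model, under (\ref{regime}), the bias of the tail part can be
removed exactly, with the efficient normal limit and convergence of the mean absolute
error, when $\tau>2/\alpha-1$. Below this threshold, every unbiased estimator that
satisfies (\ref{M}) loses a power of $k$ in local minimax risk, and we have found that
power.

We have not determined the best mean absolute error without (\ref{M}), nor the best
$L^p$ error when (\ref{pcond}) fails. We also do not know whether the tuning in Theorem
\ref{th2}(b) can be avoided. The construction is asymptotic, and we make no claim about
its accuracy in moderate samples.

\section{Proof of Theorem \ref{th1}}\label{sect-5}

The letter $C$ denotes positive constants which may change from line to line. We write
$\E_0$ and $\theta_0$ for the expectation and the mean under $P_\alpha$, and
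$q=p/(p-1)$.

\subsection{Proof of (a)}

The density of $G\in\mathcal G$ is at least $y^{-\alpha-1}/C$. Hence
$\E_G(dP_a/dG)^2\le C/(2a-\alpha)$ for $1<a<2$, and this stays bounded as
$a\downarrow1$. If $\E_GT_k^2$ were finite, the Cauchy--Schwarz inequality would bound
$\E_{P_a}T_k=a/(a-1)$ as $a\downarrow1$, which is impossible.

For $b>\alpha$ put $g_b(y)=(b/\alpha)y^{\alpha-b}-1$. This function is bounded, and
$G_{\alpha,b,\delta}$ has density $1+\delta g_b$ with respect to $P_\alpha$.
Unbiasedness gives, for all small $\delta$,
\[
\E_0\Bigl[(T_k-\theta_0)\prod_{i=1}^k\bigl(1+\delta g_b(Y_i)\bigr)\Bigr]
=\delta\,\E_0\bigl[(Y-\theta_0)g_b(Y)\bigr].
\]
Compare the coefficients of $\delta$. The function
\[
\sum_{i=1}^k\E_0[T_k-\theta_0\mid Y_i=y]-(y-\theta_0)
\]
is integrable, has mean zero, and is orthogonal to every $g_b$. It is therefore
orthogonal to $y^{-s}$ for all $s>0$, and it vanishes almost everywhere by uniqueness
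of Laplace transforms.

Let $N$ be the number of $Y_i$ above $k^{1/\alpha}$. It follows that
\begin{equation}\label{cov}
\E_0[(T_k-\theta_0)N]=\E_0\bigl[(Y-\theta_0)\mathbf 1\{Y>k^{1/\alpha}\}\bigr]
=\frac\alpha{\alpha-1}\,\frac{k^{1/\alpha}-1}k .
\end{equation}
Under $P_\alpha$, $N$ is binomial with mean one, so $\E_0e^N\le e^{e-1}$. Since
$N^q\le(q/e)^qe^N$, we get $\|N\|_{q,P_\alpha}\le q$ for $q\ge2$. H\"older's inequality
completes the proof of (a).

\subsection{Proof of (b) and (c)}

The laws $G_{\alpha,\beta,\delta_k}$ and $G_{\alpha+k^{-1/2},\beta,\delta_k}$ belong to
$\mathcal N_k$. Their squared Hellinger distance is $O(1/k)$, because the score for the
first parameter is bounded by $C(1+\log y)$. Their means differ by at least
$k^{-1/2}/C$. Le Cam's two-point bound gives $\mathcal R_p(T_k)\ge k^{-1/2}/C$ for all
$p\ge1$.

It remains to treat $\tau<p\tau_*$. Then $\delta=\delta_k$ satisfies
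$k\delta^2=O(\log k)$. Put $r_0=1-\alpha/\beta$ and $\alpha(s)=\alpha(1-r_0s)$. The
density $l_s$ of $G_{\alpha(s),\beta,s}$ with respect to $P_\alpha$ satisfies
\[
\log l_s(y)=\alpha r_0s\log y
+\log\frac{(1-s)\alpha(s)+s\beta y^{\alpha(s)-\beta}}{\alpha}.
\]
The score at $s=0$ is $g_\beta(y)-r_0(1-\alpha\log y)$. Its variance is
\[
\frac{(\beta-\alpha)^2}{\alpha(2\beta-\alpha)}-r_0^2=I .
\]
The first term of $\log l_s$ is linear in $s$. The second has four derivatives in $s$
that are bounded uniformly in $y\ge1$ for small $s$. Thus
$\omega=-\frac12\log(l_\delta l_{-\delta})$ satisfies
\[
|\omega|\le C\delta^2,\qquad \E_0\,\omega(Y)=I\delta^2/2+O(\delta^4).
\]
Put $\Sigma=\sum_i\omega(Y_i)$. By Hoeffding's lemma, for $2\le q\le\sqrt k$,
\[
\|e^{\Sigma/p}\|_{2q,P_\alpha}\le\exp\Bigl(\frac{\Lambda^2}{2p}+Cqk\delta^4\Bigr)
\le Ce^{\Lambda^2/(2p)} .
\]
The laws $G_\pm=G_{\alpha(\pm\delta),\beta,\pm\delta}$ belong to $\mathcal N_k$ for
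large $k$. The variable $e^{-\Sigma}$ is the geometric mean of their two likelihood
ratios with respect to $P_\alpha$, so it is at most their arithmetic mean. Apply
H\"older's inequality, with exponents $p$, $2q$, $2q$, to the product of
$|T_k-\theta_0|e^{-\Sigma/p}$, $N$ and $e^{\Sigma/p}$. With (\ref{cov}), this gives
\begin{equation}\label{lower}
\max_\pm\|T_k-\theta_0\|_{p,G_\pm}\ge\frac1{Cq}\,k^{1/\alpha-1}e^{-\Lambda^2/(2p)}
\qquad(2\le q\le\sqrt k),
\end{equation}
where $C$ does not depend on $q$. For fixed $p$, the right side is
$k^{-\gamma_p(\tau)+o(1)}$ with $\gamma_p(\tau)<1/2$. Since
$|\theta(G_\pm)-\theta_0|\le C|\delta|\le k^{-1/2+o(1)}$, (b) follows.

For (c), let $\tau<\tau_*$. By (\ref{M}) we can choose $q=q_k\to\infty$ with
$q=k^{o(1)}$ and $\|T_k-\theta_0\|_{p_0,G_\pm}\le e^{q}$. Let $p$ be conjugate to $q$,
and $q_0$ to $p_0$. Interpolation between $L^1$ and $L^{p_0}$ gives
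\[
\|T_k-\theta_0\|_{p,G_\pm}\le e^{q_0}\,\|T_k-\theta_0\|_{1,G_\pm}^{1-q_0/q}.
\]
Now (\ref{lower}) yields
$\max_\pm\|T_k-\theta_0\|_{1,G_\pm}\ge k^{1/\alpha-1-\tau/2-o(1)}$. We replace
$\theta_0$ by $\theta(G_\pm)$ as before. \hfill$\square$

\section{Proof of Theorem \ref{th2}}\label{sect-6}

\subsection{The influence function}\label{sect-psi}

Write $\psi=\psi_{\alpha,\beta}$. The function $(1-B_{\alpha,\beta}^2(a))/(a-1)$ has
poles only at $0$ and $\alpha-\beta$, both of order two. Hence $\psi$ belongs to the
space $\mathcal S$ spanned by $1$, $\log y$, $y^{\alpha-\beta}$ and
$y^{\alpha-\beta}\log y$. For $a>1$,
\[
\E_0\bigl[(Y-\psi(Y))\,(a/\alpha)Y^{\alpha-a}\bigr]=\vartheta(a)B_{\alpha,\beta}^2(a).
\]
The right side has double zeros at $\alpha$ and $\beta$. Therefore $Y-\psi(Y)$ is
orthogonal to $\mathcal S$ under $P_\alpha$, and $\E_G\psi(Y)=\theta(G)$ for
$G=G_{\alpha,\beta,\delta}$ and every $\delta$. Since
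$B_{\alpha,\beta}(\alpha-1)=\Omega^2$,
\begin{equation}\label{var}
\E_0\psi^2=\E_0[Y\psi]=\frac\alpha{\alpha-1}\,\E_{P_{\alpha-1}}\psi
=\frac\alpha{2-\alpha}(\Omega^4-1).
\end{equation}
So $\psi$ has variance $v^2$ under $P_\alpha$, and $v>0$ because $\psi$ is not constant.

The Cram\'er--Rao bound is unchanged if the score for $\beta$ is divided by $\delta$.
After this division, the three scores are bounded by $C(1+\log y)$. As $\delta\to0$
they converge to $1/\alpha-\log y$, $g_\beta$ and $\partial g_\beta/\partial\beta$,
which form a basis of the centred elements of $\mathcal S$. The derivative of $\theta$
along a score with limit $g$ tends to $\E_0[Yg]=\E_0[(\psi-\theta_0)g]$. Since
$\psi-\theta_0$ lies in the span of these limits, the bound tends to $v^2$.

\subsection{Unbiasedness}

Let $G$ be any law in $\mathcal G$. The pilot values lie in a compact set. By (\ref{H})
and (D2), $|\widetilde H|\ge|\td|/C$, so all $|w_i|$ are at most $C\sqrt k$. Thus every
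term of (\ref{T}) is integrable.

Condition on the pilot block. The variables $W_{i-1}$ and $w_i$ are independent of
block $i$. By (\ref{identity}),
\[
\E[W_{i-1}w_i\cdot\widehat J_i]=M\,\E[W_{i-1}w_i\cdot\widehat H_i]
=M(\E W_{i-1}-\E W_i).
\]
Also $\E[W_\nu\widehat M]=M\,\E W_\nu$. The sum telescopes, so $U$ has conditional mean
$M$. The conditional mean of $\overline\psi$ is $\theta-M$. Hence $T$ is unbiased.

\subsection{The pilot and the block statistics}

Until the end of Section \ref{sect-risk}, we fix $p$, $\eps$, $\mathcal K$ and the
design. All constants and $o(1)$ terms are uniform over $(\alpha,\beta)\in\mathcal K$
and $|\delta|\le1/\ell$. Note that $\Lambda$ is comparable to $\sqrt k|\delta|$. Put
\[
\Delta=|\ta-\alpha|+|\td-\delta|+|\delta|\,|\tb-\beta|,\qquad \Xi=1+\sqrt k\,\Delta .
\]

\begin{lemma}\label{lem-pilot}
For large $k$ and all $z>0$, $\mathbf P(\Delta>z)\le6e^{-kz^2/C}$. In particular, each
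moment of $\Xi$ is bounded, and $\theta(G_{\ta,\tb,\td})$ has root mean squared error
$O(k^{-1/2})$.
\end{lemma}

\begin{proof}
Put $x=e^{-\alpha}$, $y=e^{-\beta}$, $x'=e^{-\ta}$ and $y'=e^{-\tb}$. For a polynomial
$P$ let
\[
\mathcal L(P)=(1-\delta)P(x)+\delta P(y)-(1-\td)P(x')-\td P(y').
\]
Let $\Delta_0$ be the largest value of $|\mathcal L|$ on the monomials of degree one to
three. By the definition of the pilot,
$\Delta_0\le2\max_{j\le3}|\widehat G(e^j)-G(e^j)|$. By Hoeffding's inequality it
suffices to show that $\Delta\le C\Delta_0$.

Since $\Delta$ is bounded, we may assume that $\Delta_0$ is below a small constant. We
have $|x-x'|\le\Delta_0+2/\ell$, so $\{x,x'\}$ is at distance at least $1/C$ from
$\{y,y'\}$. Apply $\mathcal L$ to three monic polynomials. The one with roots
$x',y,y'$ gives $|x-x'|\le C\Delta_0$. The one with roots $x,x',y'$ gives
$|\delta||y-y'|\le C\Delta_0$. The one with roots $y,y'$ then gives
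$|\delta-\td|\le C\Delta_0$. The last assertion holds because
$|\theta(G_{\ta,\tb,\td})-\theta|\le C\Delta$.
\end{proof}

We write $\E'$ and $\|\cdot\|_p'$ for expectations and norms given the pilot block.
Consider a block $i$ of size $b$. The function $B$ vanishes at $\ta$ and $\tb$, so
\begin{equation}\label{small}
|M|+|M_{12}|+|M_{13}|+|M_{21}|+|M_{31}|\le C\Delta .
\end{equation}
Each product in $J$ contains two of these entries. Its $U$-statistic is the average,
over permutations of the block, of a product of sample means on three disjoint thirds.
Hence
\begin{equation}\label{Jbound}
\|\widehat J_i\|_2'\le C(\Delta+b^{-1/2})^2\le C\,\Xi^2/b .
\end{equation}
Let $\widehat M_{22},\dots,\widehat M_{33}$ be the sample means in the block. Then
\begin{equation}\label{Hexp}
\widehat H_i^{(j)}=\widehat M_{22}\widehat M_{33}-\widehat M_{23}\widehat M_{32}+O(1/b)
\quad\text{in }\|\cdot\|_4' .
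\end{equation}
From this and (\ref{H}),
\begin{equation}\label{Hbound}
\|\widehat H_i-H\|_4'\le Cb^{-1/2},\qquad |H|\le C|\delta|,\qquad
|H-\widetilde H|\le C\Delta .
\end{equation}
Moreover $1+\Lambda\le C\,\Xi\max(1,\sqrt k|\td|)$. For a large block, in both cases of
the definition of $w_i$, it follows that
\begin{equation}\label{large}
\|1-w_i\cdot\widehat H_i\|_2'\le\frac{C\,\Xi^2}{1+\Lambda},\qquad
\|w_i\cdot\widehat J_i\|_2'\le\frac{C\,\Xi^3}{\sqrt k\,(1+\Lambda)} .
\end{equation}

\subsection{Decay of the weights}

For the small blocks put $h_i=\sqrt m\,\widehat H_i/\kappa$ and
$V_j=\prod_{i=1}^j(1-\xi_i\cdot h_i)$, so that $W_j=W_0V_j$. Define the event
\[
\mathcal A=\bigl\{\Delta\le(|\delta|+m^{-1/2})/4\bigr\}.
\]
Since $k/m\ge\ell^2$, Lemma \ref{lem-pilot} gives
\begin{equation}\label{bad}
\mathbf P(\mathcal A^c)\le6\exp\{-(\Lambda^2+\ell^2)/C\}.
\end{equation}
On $\mathcal A$ we have $\sqrt m|\delta|\le2\kappa$. If in addition $\kappa>1$, then
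$\sqrt m|\delta|\ge3\kappa/5$. The next lemma produces the sharp constant.

\begin{lemma}\label{lem-decay}
On $\mathcal A$, for large $k$ and $0\le j\le\nu$,
\[
\|V_j\|_p'\le C\,\Theta^{j/\nu},\qquad
\Theta=\exp\Bigl\{-\frac{\min(\Lambda^2,\ell)}{2p}+\frac{11\eps\ell}p\Bigr\}.
\]
\end{lemma}

\begin{proof}
\emph{Moments of one block.} We drop the block index. Put $r_0=1-\alpha/\beta$ and
$\mu=\sqrt m\,\delta f(r_0)/\kappa$. By (D2), $|\mu|$ is comparable to
$\sqrt m|\delta|/\kappa\le2$. On $\mathcal A$ we have $\ta-\alpha\to0$. By (\ref{H})
and (D2),
\[
|\E'h-\mu|\le(\eps+o(1))|\mu| .
\]
Next, $\E's^0=\sqrt m\,\{(1-\delta)f(r(\alpha))+\delta f(r(\beta))\}/\kappa$. Since
$f$ is divisible by $r^2$, $|f(r(\alpha))|\le C(\delta^2+1/m)$. Therefore
\[
\E's^0=\mu+o(|\mu|)+O(m^{-1/2}).
\]
The fourth moments of $h$ and $s^0$ are bounded. So replacing $s^0$ by $s$ changes the
mean by $O(\rho^3)$, and the second moments and mixed moments by $o(1)$.

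We have $M_{22}=1/\vartheta(\ta)+o(1)$, while $M_{23}$, $M_{32}$ and $M_{33}$ tend to
zero. Also $r\chi_j/\vartheta=\vartheta(\ta)\,\phi_j\circ r$. By (\ref{Hexp}),
$\sqrt m(\widehat H-H)$ equals $\sqrt m$ times the centred block average of
$(\phi\circ r)^\sharp$, up to $o(1)$ in $\|\cdot\|_2'$. Now $(r^j)^\sharp(y)$ is the
$j$-th Laguerre polynomial evaluated at $\ta\log y$, and these functions are
orthonormal under $P_{\ta}$. By (D1), the conditional covariance matrices are
\[
\mathrm{Cov}(s)=\frac{\mathrm{Id}}{\kappa^2}+o(1),\quad
\mathrm{Cov}(h,s)=\frac{\mathrm{Id}}{\kappa^2}+o(1),\quad
\mathrm{Cov}(h)=\frac{\Gamma}{\kappa^2}+o(1).
\]

\emph{A one-step inequality.} Put $\zeta=\min(|\mu|,\rho)$ and
$z=\zeta\mu/(p|\mu|)$, with $z=0$ if $\mu=0$. For a fixed vector $\xi$ with
$|\xi|\le\rho$, put
\[
x=\xi\cdot h,\qquad y=(\xi-z)\cdot s+\eta|s|^2/2 .
\]
Then $|y|\le3\rho|s|\le3$. For all real $x$ and $|y|\le3$,
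\[
|1-x|^pe^{py}\le1+p(y-x)+\frac{p(p-1)}2x^2-p^2xy+\frac{p^2}2y^2+C(|x|+|y|)^3 .
\]
This is Taylor's formula for $|x|\le1/2$, and for $|x|>1/2$ it holds with a large
$C$. We take expectations. The cubic term gives $O(\rho^3)$. The linear term gives at
most
\[
p\bigl(-z\cdot\mu+\eps\rho|\mu|+\eps\rho^2/2\bigr)+o(\rho|\mu|+\rho^2).
\]
In the quadratic terms, the products of means and the terms containing $\eta$
contribute $o(\rho|\mu|+\rho^2)$. The covariances contribute $o(\rho^2)$ plus
$\kappa^{-2}$ times
\[
\frac{p(p-1)}2\xi^\top\Gamma\xi-p^2\xi\cdot(\xi-z)+\frac{p^2}2|\xi-z|^2
=\frac p2\,\xi^\top\bigl((p-1)\Gamma-p\,\mathrm{Id}\bigr)\xi+\frac{p^2}2|z|^2 .
\]
By (D3) this is at most $\zeta^2/2$. Hence, for large $k$ and uniformly in $\xi$,
\begin{equation}\label{onestep}
\E'\bigl[|1-x|^pe^{py}\bigr]
\le1-\zeta|\mu|+\frac{\zeta^2}2+3\eps\rho|\mu|+2\eps\rho^2
\le\exp\Bigl(-\frac{\zeta^2}2+5\eps\rho^2\Bigr).
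\end{equation}
The last step is checked separately for $|\mu|\le\rho$ and $|\mu|>\rho$.

\emph{Iteration.} Let $y_i=(\xi_i-z)\cdot s_i+\eta|s_i|^2/2$. Since $|z|\le\rho$, the
projection $\Pi$ does not increase the distance to $z$. Thus
\[
|\xi_{i+1}-z|^2\le|\xi_i-z|^2+2\eta y_i .
\]
Summing, we get $\sum_{i\le j}y_i\ge-|z|^2/(2\eta)\ge-D/(2\eps)$ for every sample.
Consequently
\[
|V_j|^p\le C\prod_{i\le j}|1-\xi_i\cdot h_i|^pe^{py_i}.
\]
The vector $\xi_i$ depends only on earlier blocks. Successive conditioning and
(\ref{onestep}) give
\[
\E'|V_j|^p\le C\exp\{j(-\zeta^2/2+5\eps\rho^2)\}.
\]
If $\kappa>1$, then $|\mu|\ge1/C>\rho$ and $\nu\zeta^2\ge\ell$. If $\kappa=1$, then
$\nu|\mu|^2=\nu m\delta^2|f(r_0)|^2\ge(1-10\eps)\Lambda^2$ by (D2). In both cases
$\nu\zeta^2\ge\min(\Lambda^2,\ell)-10\eps\ell$. Since $\nu\rho^2\sim\ell$, the lemma
follows.
\end{proof}

We also need a crude bound, valid for every value of the pilot. By (\ref{Hbound}),
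$\E'(1-\xi\cdot h)^2\le(1+C\rho\sqrt m|\delta|/\kappa)^2+C\rho^2$ for $|\xi|\le\rho$.
Hence
\begin{equation}\label{crude}
\|V_j\|_2'\le e^{C\sqrt\ell\,\Lambda+C\ell}\ \text{ always},\qquad
\|V_j\|_2'\le e^{C\ell^{3/2}}\ \text{ on }\mathcal A .
\end{equation}

\subsection{The risk for fixed $\eps$}\label{sect-risk}

For a mean of $b$ observations, $\|\overline Y_b-\theta\|_p\le Cb^{1/\alpha-1}$. To see
this, split each $Y_i$ according to whether it exceeds $b^{1/\alpha}$. Use the variance
for the lower parts. For the upper parts use the inequality of von Bahr and Esseen
\cite{bahr}: $\E|\sum Z_i|^p\le2\sum\E|Z_i|^p$ for independent centred $Z_i$ and
$1\le p\le2$. With (\ref{small}), this gives
$\|\widehat M\|_p'\le C\,\Xi\,k^{1/\alpha-1}$.

We now bound the terms of $U$ on $\mathcal A$. Given the pilot, $W_0$ is independent of
the small blocks and of the last block, and $\|W_0\|_2'\le C\,\Xi^{12}(1+\Lambda)^{-6}$
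by (\ref{large}). For a small block, (\ref{Jbound}) bounds the $L^2$ norm of
$w_i\cdot\widehat J_i$, given all earlier blocks, by $C\,\Xi^2\rho/\sqrt m$. Also
$\nu\rho/\sqrt m\le C\ell^{5/2}/\sqrt k$. By (\ref{large}), Lemma \ref{lem-decay} and
Minkowski's inequality,
\begin{equation}\label{U}
\|U\|_p'\le C\,\Xi^{14}\left\{\frac1{\sqrt k\,(1+\Lambda)}
+\frac{\ell^{5/2}\max(1,\Theta)}{\sqrt k\,(1+\Lambda)^6}+k^{1/\alpha-1}\Theta\right\}
\quad\text{on }\mathcal A .
\end{equation}
For every value of the pilot, and for $p'=p$ or $p'=(1+\alpha)/2$, we have
$\|U\|_{p'}'\le k^C\max_j\|V_j\|_2'$. Moreover
$\sqrt\ell\,\Lambda+\ell=o(\Lambda^2+\ell^2)$. So (\ref{bad}) and (\ref{crude}) give
\[
\|U\mathbf 1_{\mathcal A^c}\|_{p'}\le e^{-\ell^2/C},\qquad
\|U\mathbf 1_{\mathcal A}\|_{p'}\le e^{C\ell^{3/2}} .
\]

Write $T-\theta=(\overline\psi-\E'\overline\psi)+(U-\E'U)$. The first term has $L^2$
norm at most $Ck^{-1/2}$. The second has $L^p$ norm at most $2\|U\|_p$. Since
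$p<\alpha$, we have $p\tau_*<1$, and so $k^{1/\alpha-1}e^{-\ell/(2p)}\le k^{-1/2}$. We
conclude that, for large $k$,
\begin{gather}
\|T-\theta\|_p\le k^{12\eps}\max\bigl\{k^{-1/2},\,k^{1/\alpha-1}e^{-\Lambda^2/(2p)}\bigr\},
\label{r1}\\
\E|T|^{(1+\alpha)/2}\le e^{\ell^2}.\label{r2}
\end{gather}

Suppose next that
\begin{equation}\label{above}
\min(\Lambda^2,\ell)\ge(p\tau_*+23\eps)\,\ell .
\end{equation}
Then $\Theta\le k^{1/2-1/\alpha-\eps/(2p)}$ and $(1+\Lambda)^6\ge\ell^3/C$. So
(\ref{U}) gives $\sqrt k\,\|U\|_p\to0$. Put
\[
S_k=k^{-1/2}\sum_{i=1}^k\bigl(\psi_{\alpha,\beta}(Y_i)-\theta\bigr).
\]
The function $\psi_{\alpha,\beta}$ depends smoothly on its parameters, so
$\|\widetilde\psi(Y)-\psi_{\alpha,\beta}(Y)\|_2'\le C\,\Xi/\Lambda$. Hence replacing
$\widetilde\psi$ by $\psi_{\alpha,\beta}$ changes
$\sqrt k(\overline\psi-\E'\overline\psi)$ by $o(1)$ in $L^2$. Averaging over the whole
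sample, pilot block included, then changes it by a centred variable of variance at most
$2\eps(v^2+o(1))$. Under (\ref{above}), for large $k$, we therefore have
\begin{equation}\label{r3}
\|\sqrt k\,(T-\theta)-S_k\|_p\le2\sqrt\eps\,v .
\end{equation}

\subsection{Designs and end of the proof}\label{sect-design}

\emph{The case $p=1$.} Let $\mathcal K$ be arbitrary. For $1\le j\le D$ take
\[
f_j(r)=r^{j+1},\qquad \phi_j=f_j\,(1-\pi),\qquad
\p\pi(r)=\Bigl(\frac r{1-\alpha}\Bigr)^{D}\Bigl(\frac{1-r}\alpha\Bigr)^{D'} .
\]
We have $\pi(1-\alpha)=1$, and $f_j\pi$ is divisible by $r^{D+2}$. This gives (D1).
Choose $D$ so that $|f(r_0)|^2\ge(1-\eps)I$ on $\mathcal K$. Then choose $D'$ so that
$(\alpha-1)^{-D}\alpha^{-D'}\le\eps$ on $\mathcal K$. Now $|\pi|\le\eps$ on $[0,1]$,
which gives (D2). Condition (D3) is void.

\emph{The case $p>1$.} Fix $(\alpha_0,\beta_0)$ with $p<\alpha_0$ satisfying
(\ref{pcond}), and put $r_0=1-\alpha_0/\beta_0$ and $r_1=1-\alpha_0$. Take $D=1$. Let
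$f$ and $e$ be the polynomials $\sum_{j=2}^{D'}r_0^jr^j$ and
$\sum_{j=2}^{D'}(1-\alpha)^jr^j$, each scaled to norm one. Put
\[
\phi=\frac{f-(f,e)e}{1-(f,e)^2}.
\]
Then $(\phi,f)=1$ and $(\phi,e)=0$, and the latter means $\phi(1-\alpha)=0$. So (D1)
holds. At $(\alpha_0,\beta_0)$, the equality $(\phi,f)=(f,f)$ gives
$\phi(r_0)=f(r_0)$. At the same point, as $D'\to\infty$, we have $f(r_0)^2\to I$ and
\[
\Gamma^{-1}=1-(f,e)^2\to\Bigl(\frac{r_0-r_1}{1-r_0r_1}\Bigr)^2
=\Bigl(\frac{\beta_0-1}{\beta_0-\alpha_0+1}\Bigr)^2 .
\]
For large $D'$, (D2) and (D3) thus hold with strict inequalities at
$(\alpha_0,\beta_0)$. By continuity they hold on a compact neighbourhood $\mathcal K$
of this point.

\emph{Letting $\eps$ tend to zero.} Take $\eps_j\downarrow0$. For (a), take increasing
compact sets $\mathcal K_j$ whose interiors cover $\{1<\alpha<2,\ \beta>\alpha\}$. For
(b), let $\mathcal K_j$ be the neighbourhood just found for $\eps_j$. Choose
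$k_1<k_2<\cdots$ so that the $j$-th estimator is defined and satisfies (\ref{r1}),
(\ref{r2}) and, under (\ref{above}), (\ref{r3}) for all $k\ge k_j$. In case (b),
require also that $(a,\beta_0)\in\mathcal K_j$ whenever $|a-\alpha_0|\le k_j^{-1/3}$.
Let $T_k$ be the $j$-th estimator for $k_j\le k<k_{j+1}$, and the sample mean for
$k<k_1$.

Every $T_k$ is unbiased. On $\mathcal N_k$, the quantities $I(a,\beta)$ and $k^{1/a}$
are uniformly equivalent to their values at $a=\alpha$. Thus (\ref{r1}) gives the risk
bound and (\ref{r2}) gives (\ref{M}). If $\tau>p\tau_*$, then (\ref{above}) holds
eventually, because $p\tau_*<1$. By (\ref{r3}), $\sqrt k(T_k-\theta)-S_k\to0$ in $L^p$.
Finally, $S_k\to_d\mathcal N(0,v^2)$ by Lyapunov's theorem, and $S_k$ is bounded in
$L^2$. This gives the limit law and the convergence of the $p$-th absolute moments.
\hfill$\square$

\section{Proof of Theorem \ref{th3}}\label{sect-7}

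For large $n$, the relative excess law is $G_{\alpha,\beta,\delta}\in\mathcal G$, with
\[
u\sim(nc/k)^{1/\alpha},\qquad \delta\sim-\frac{\alpha^2}{\beta-\alpha}\,A_1(n/k).
\]
Hence $\Lambda^2/\log k\to\tau=\tau_*\lambda/\lambda_*$. Since $|\delta|$ is of order
$(k/n)^{\beta/\alpha-1}$ and is $o(k^{-1/4})$, it is bounded by a negative power of
$n$. In particular $|\delta|\le1/\log j$ for all $2\le j\le n$. The normalizing factor
in the theorem, apart from $1-t$, is equivalent to $n/(u\sqrt k)$, which is
$o(\sqrt n)$.

\medskip\noindent\textbf{Proof of (a).}
Given $K$, the correction in (\ref{newcte}) has mean zero whenever the excess law is in
$\mathcal G$. So $\CTE_n^*(t)$ is tail-unbiased.

We have
\[
(1-t)\CTE(t)=\E X-\int_0^\infty(t-F(x))_+\,dx,
\]
and the same identity holds for $\CTE_n(t)$ and the empirical cdf $F_n$. The two
integrals differ by $O(n^{-1/2})$ in $L^1$. Indeed, fix $x_1$ with $F(x_1)>t$. For
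$x\le x_1$ we use $\E|F_n(x)-F(x)|\le n^{-1/2}$. For $x>x_1$, Chebyshev's inequality
gives $\mathbf P(F_n(x)<t)\le C\overline F(x)/n$.

Put $\Psi(x)=x\mathbf 1\{x\le u\}+u\,\psi_{\alpha,\beta}(x/u)\mathbf 1\{x>u\}$. By
Section \ref{sect-psi}, $\E\Psi(X)=\E X$. Up to $O(n^{-1/2})$ in $L^1$, the variable
$(1-t)(\CTE_n^*(t)-\CTE(t))$ equals
\[
\frac1n\sum_{i=1}^n\bigl(\Psi(X_i)-\E X\bigr)
+\frac{u\sqrt K}n\bigl\{\sqrt K\,(T_K-\theta)-S_K\bigr\}.
\]
Condition on $K=j$. By (\ref{r3}), the term in braces tends to zero in $L^1$, uniformly
over $|j-k|\le k^{3/4}$. For all $1\le j\le n$ we have $\E|T_j|\le Cj$. For large $j$
this follows from (\ref{r1}). For each of the finitely many other $j$, it holds because
the excess density is at most a constant times that of $P_\alpha$. Chernoff's bound
gives $\E[K^2\mathbf 1\{|K-k|>k^{3/4}\}]\to0$. Thus the second term is $o(u\sqrt k/n)$
in $L^1$.

By Karamata's theorem and (\ref{var}),
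\[
\E\Psi^2(X)\sim u^2\overline F(u)
\Bigl\{\frac\alpha{2-\alpha}+\frac\alpha{2-\alpha}(\Omega^4-1)\Bigr\}
=u^2\overline F(u)\,\sigma_*^2\to\infty,
\]
and $\E|\Psi(X)|^3\le Cu^3\overline F(u)$. Lyapunov's theorem gives the normal limit.
The normalized sum is bounded in $L^2$, so the first absolute moments converge.

\medskip\noindent\textbf{Proof of (b).}
Fix the conditional law of $X$ given $X\le u$. Let $Z_j(Y_1,\dots,Y_j)$ be the
conditional expectation of $\widehat\CTE_n(t)-\CTE_n(t)$ given $K=j$ and the relative
excesses. This function depends neither on the excess law $G$ nor on the probability
$s$ of exceeding $u$. Tail-unbiasedness gives
\[
\sum_{j=0}^n\binom nj s^j(1-s)^{n-j}\,\E_GZ_j=0\qquad(0<s<1,\ G\in\mathcal G).
\]
Hence $\E_GZ_j=0$ for every $j$, and $T_j'=\overline Y_j+n(1-t)Z_j/(uj)$ is an unbiased
estimator for $j\ge1$.

For $1\le j\le n(1-t)$, the conditional expectation of $\widehat\CTE_n(t)$ given $K=j$
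and the excesses is a constant plus $ujT_j'/(n(1-t))$. Centring a variable at its mean
at most doubles its $L^p$ norm. By Jensen's inequality,
\[
\E_{F_G}\bigl[|\widehat\CTE_n(t)-\CTE_{F_G}(t)|^p\bigm|K=j\bigr]
\ge\Bigl(\frac{uj}{2n}\Bigr)^p\,\|T_j'-\theta(G)\|_{p,G}^p .
\]
The proof of Theorem \ref{th1}(b) uses only two laws of $\mathcal N_k$, and the same
two laws serve for all sample sizes $j$ with $|j-k|\le k^{3/4}$. For these $j$, the sum
of $\|T_j'-\theta(G)\|_{p,G}^p$ over the two laws is at least
$k^{-p\gamma_p(\tau)-o(1)}$, uniformly. The distribution of $K$ is the same under both
laws, and $|K-k|\le k^{3/4}$ with probability tending to one. Averaging over $K$ gives
\[
\sup_{G\in\mathcal N_k}\|\widehat\CTE_n(t)-\CTE_{F_G}(t)\|_{p,F_G}
\ge\frac{uk}n\,k^{-\gamma_p(\tau)-o(1)},
\]
which is the stated bound. \hfill$\square$

\end{document}
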